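# Non-strongly-convex least-squares in one pass with sub-Gaussian deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bach and Moulines showed that, for least-squares regression, averaged stochastic gradient descent has expected excess risk $O((\sigma^2d+R^2B^2)/n)$ however ill-conditioned the problem is. Here $\sigma^2$ is the noise level, $R$ the radius of the covariates and $B$ the initial distance to the optimum. We keep their assumptions, which give the noise only two moments, and construct a single-pass algorithm whose excess risk is, with probability at least $1-\delta$, at most

$$(1+\varepsilon)\frac{\operatorname{tr}(\Sigma H^{-1})}{2n}+C_\varepsilon\frac{(\sigma^2+R^2B^2)\log(e/\delta)}{n}.$$

In this bound $H$ is the Hessian and $\Sigma$ the covariance of the gradient noise. The first term is the asymptotic risk of empirical risk minimization, up to the factor $1+\varepsilon$, and $\operatorname{tr}(\Sigma H^{-1})\le\sigma^2d$. Neither the leading constant nor the order of the second term can be improved. No kurtosis bound, small-ball condition, condition number or minimal sample size is required. For fixed $\varepsilon$, the algorithm spends $O(d)$ operations per observation, plus an overhead that does not depend on $n$.

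## 1 Introduction

When both the number $n$ of observations and their dimension $d$ are large, one can often afford only one pass over the data, with $O(d)$ operations per observation. Stochastic gradient descent (SGD) meets this budget, and averaging its iterates makes it asymptotically efficient [24]. Since such an algorithm is usually run once, a guarantee on the run at hand is more useful than one on the average over all possible runs.

We study this question for least-squares regression without *strong convexity*: bounds may not depend on the smallest eigenvalue of the Hessian $H$. Bach and Moulines [3, Theorem 1] proved that averaged SGD with step-size $1/(4R^2)$ satisfies

$$\mathbb E\big[f(\bar\theta_{n-1})-f(\theta_*)\big]\le \frac2n\big(\sigma\sqrt d+RB\big)^2,\qquad B=\|\theta_0-\theta_*\|. \tag{1}$$

For the moment of order $p$ they obtained the bound $\frac p{2n}(7\tau\sqrt d+6\sqrt\kappa RB)^2$ [3, Theorem 2]. This second result needs bounded covariates, a bound $\kappa$ on their kurtosis in every direction, and a bound $\tau$ on higher moments of the noise. It also multiplies the dimension by $p$.

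The bound (1) has since been refined and accelerated [7, 12, 17, 29], in expectation. Variance reduction replaces $\sigma^2d$ by the smaller quantity $\operatorname{tr}(\Sigma H^{-1})$ [13, 18], also in expectation, and for strongly convex problems.

For *deviations*, the central limit theorem suggests a target of order $(\operatorname{tr}(\Sigma H^{-1})+\sigma^2\log(1/\delta))/n$, in which dimension and confidence are added. Hsu and Sabato [16] handle heavy tails efficiently, but obtain their product. Additive bounds are proved in [2, 21] under moment equivalence conditions, for estimators with no known efficient implementation. The non-linear predictor of [22] needs no condition on the covariates, but it is not efficient either and loses a factor $\log(n/d)$. The polynomial-time methods of [5, 8] store the sample and assume bounded kurtosis and a known covariance. Among streaming methods, clipped SGD [6] has a deviation term of order $\sqrt d\log(1/\delta)$ and needs strong convexity to reach the rate $1/n$. A recent account of this literature is given in [28].

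In this paper we reach the additive target, with leading constant arbitrarily close to one, under the assumptions of (1) alone. To our knowledge no computationally efficient estimator was known to do so, even up to constant factors. Section 2.1 bounds the whole second-moment operator of the error of one constant-step-size run. Section 2.2 combines independent runs without estimating $H$, states the main theorem and gives matching lower bounds. All proofs are in the appendix.

## 2 Aggregated constant-step-size algorithm

### 2.1 Convergence in expectation

We work under the following conditions.

- **(A1)** The pairs $(x_t,z_t)\in\mathbb R^d\times\mathbb R^d$ are i.i.d. and have finite second moments.
- **(A2)** The operator $H=\mathbb E[x_t\otimes x_t]$ is invertible. The objective is $f(\theta)=\frac12\mathbb E[\langle\theta,x_t\rangle^2-2\langle\theta,z_t\rangle]$, with minimizer $\theta_*$.
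- **(A3)** The residual $\xi_t=z_t-\langle\theta_*,x_t\rangle x_t$, which is centered, has covariance $\Sigma\preccurlyeq\sigma^2H$.
- **(A4)** For a known $R>0$, $\mathbb E[\|x_t\|^2x_t\otimes x_t]\preccurlyeq R^2H$.

**Discussion of assumptions.** These are the conditions placed on the data in [3, Theorem 1]. Regression corresponds to $z_t=y_tx_t$, and the linear model may be misspecified. Condition (A4) holds as soon as $\|x_t\|\le R$. It therefore allows sparse covariates whose kurtosis is arbitrarily large.

**A single run.** Fix a starting point $\theta_0$, an integer $Q\ge50$ which controls the leading constant, and a real number $m\ge Q^4$. Let $S\ge1$ be the largest integer such that $mQ^{1-S}\ge Q^4$, and set

$$m_s=mQ^{s-S},\qquad \lambda_s=\frac{Q^4R^2}{m_s},\qquad \gamma=\frac1{6R^2}.$$

Starting from $c_0=\theta_0$, stage $s=1,\dots,S$ has two steps.

1. On $\lceil m_s\rceil$ new observations, compute
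$$h=\frac1{\lceil m_s\rceil}\sum_t\big(z_t-\langle c_{s-1},x_t\rangle x_t\big)-\lambda_s(c_{s-1}-\theta_0).$$
2. On $\ell=\lceil m_s/Q\rceil$ further observations, run from $w_0=0$ the recursion
$$w_t=w_{t-1}-\gamma\big(\langle w_{t-1},x_t\rangle x_t+\lambda_sw_{t-1}-h\big), \tag{2}$$
and put $c_s=c_{s-1}+\frac1\ell\sum_{t=0}^{\ell-1}w_t$.

The output is $u=c_S$. Stage $s$ uses at most $(1+2/Q)m_s$ observations, so the run uses at most $(1+4/Q)m$. This scheme is the streaming variance-reduced gradient method of [13, 19], with averaging and with a geometrically decreasing regularization as in [1].

Throughout, we write

$$\lambda=\frac{Q^4R^2}m,\qquad A=H+\lambda I,\qquad \Sigma_\lambda=A^{-1/2}\Sigma A^{-1/2},\qquad B=\|\theta_0-\theta_*\|.$$

By (A3),

$$\operatorname{tr}\Sigma_\lambda\le\operatorname{tr}(\Sigma H^{-1})\le\sigma^2d,\qquad \|\Sigma_\lambda\|_{\rm op}\le\sigma^2. \tag{3}$$

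**Proposition 1.** *Assume (A1–4). Let $e=A^{1/2}(u-\theta_*)$ and $M=\mathbb E[e\otimes e]$. Then*

$$\sqrt{\operatorname{tr}M}\le\frac{1+19/Q}{\sqrt m}\Big(\sqrt{\operatorname{tr}\Sigma_\lambda}+Q^2RB\Big),\qquad 
\|M\|_{\rm op}^{1/2}\le\frac{1+19/Q}{\sqrt m}\Big(\|\Sigma_\lambda\|_{\rm op}^{1/2}+Q^2RB\Big).$$

Since $f(u)-f(\theta_*)\le\frac12\|e\|^2$, the first inequality bounds the expected excess risk. The second shows that the error in any fixed direction carries no dimension factor. This is what will separate dimension from confidence.

### 2.2 Convergence in higher orders

Averaged SGD itself has no higher-moment guarantee under (A1–4). For $d=1$ and $x_t=1$, its output is an affine function of the independent residuals. The $p$-th moment of its excess risk is then infinite whenever $\mathbb E|\xi_t|^{2p}=\infty$.

We therefore combine several runs and down-weight the atypical ones. Whether a run is atypical has to be judged in the norm defined by $A$. This norm is unknown, and forming an empirical covariance would cost $d^2$ operations per observation. We access it through a few random linear forms instead.

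Given $n\ge1$, a real $p\ge1$ and an integer $Q\ge50$, set

$$k=6\lceil p\rceil,\qquad L=Q^3k,\qquad K=Q^4k,\qquad m=\frac{n}{(1+9/Q)K}.$$

If $m<Q^4$, return $\hat\theta=\theta_0$. Otherwise perform the following three steps.

**(a) Candidates.** Perform $K$ runs of Section 2.1 on consecutive blocks of data, each started from $\theta_0$. Call their outputs $u_1,\dots,u_K$.

**(b) Probes.** For $i=1,\dots,4K$, take a new block of $\ell=\lceil m/Q\rceil$ covariates and form

$$g_i=\frac1{\sqrt\ell}\sum_{t\in\text{block }i}\zeta_tx_t+\sqrt\lambda\,\omega_i,$$

where the $\zeta_t\sim\mathcal N(0,1)$ and $\omega_i\sim\mathcal N(0,I)$ are drawn independently of everything else. Record the numbers $\langle g_i,u_j\rangle$.

**(c) Two-sided filter.** Give each probe a weight $\alpha_i$ and each candidate a weight $\beta_j$, all initially equal to one. For the current weights, define

$$\bar u=\frac{\sum_j\beta_ju_j}{\sum_j\beta_j},\qquad Z_{ij}=\sqrt{\alpha_i\beta_j}\,\langle g_i,u_j-\bar u\rangle .$$

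While $Z\ne0$ and $\sum_j\beta_j>K-20L$, compute a leading pair $(a,b)$ of unit left and right singular vectors of $Z$, and update

$$\alpha_i\leftarrow\alpha_i-\Delta a_i^2,\qquad \beta_j\leftarrow\beta_j-\Delta b_j^2 .$$

Here $\Delta$ is the largest number that keeps all weights non-negative and keeps $\sum_j\beta_j\ge K-20L$. When the loop ends, return $\hat\theta=\bar u$.

Steps (a) and (b) read at most $Km(1+4/Q)+5Km/Q=n$ observations, each of them once. The algorithm does not use $\sigma$, $B$, $H$ or $\Sigma$. Our main result is the following.

**Theorem 1.** *Assume (A1–4). There is a universal constant $C$ such that, for all $n\ge1$, $p\ge1$ and $Q\ge50$,*

$$\big(\mathbb E|f(\hat\theta)-f(\theta_*)|^p\big)^{1/p}\le\frac1{2n}\Big[\Big(1+\frac CQ\Big)\sqrt{\operatorname{tr}\Sigma_\lambda}+CQ^4\sqrt p\,\Big(\|\Sigma_\lambda\|_{\rm op}^{1/2}+Q^2RB\Big)\Big]^2. \tag{4}$$

*For $Q=50$, the right-hand side is at most a universal constant times*

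$$\frac{\operatorname{tr}(\Sigma H^{-1})+p\,(\sigma^2+R^2B^2)}n .$$

**Corollary 1.** *Assume (A1–4). There are universal constants $C_1\ge50$ and $C_2$ with the following property. For $\varepsilon,\delta\in(0,1)$, take $Q=\lceil C_1/\varepsilon\rceil$ and $p=Q\log(e/\delta)$. Then, with probability at least $1-\delta$,*

$$f(\hat\theta)-f(\theta_*)\le(1+\varepsilon)\frac{\operatorname{tr}(\Sigma H^{-1})}{2n}+\frac{C_2}{\varepsilon^{14}}\,\frac{(\sigma^2+R^2B^2)\log(e/\delta)}n .$$

For $p=1$, Theorem 1 implies the rate (1), with $\sigma^2d$ reduced to $\operatorname{tr}(\Sigma H^{-1})+\sigma^2$. For larger $p$, it replaces the product $p\,\tau^2d$ of [3, Theorem 2] by the sum $\operatorname{tr}(\Sigma H^{-1})+p\,\sigma^2$. It also removes $\kappa$ and all the additional assumptions of that theorem. The dimension does not appear in (4), and $\operatorname{tr}\Sigma_\lambda$ is at most $\sigma^2$ times the degrees of freedom $\operatorname{tr}H(H+\lambda I)^{-1}$.

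**Complexity.** Each observation costs $O(d)$ operations, and the inner products in (b) cost $O(K^2d)$ in total.

In (c), $a_i=0$ when $\alpha_i=0$, and $b_j=0$ when $\beta_j=0$. Hence $\Delta>0$, and every iteration except possibly the last sets a new weight to zero. The total weight removed from $\alpha$ and $\beta$ is at most $40L\le K$. So there are at most $K+1$ singular value decompositions of a $4K\times K$ matrix, each counted as $O(K^3)$ operations.

For fixed $Q$, the running time is thus $O(nd+p^2d+p^4)$. This is $O(nd)$ when $p\le\min\{n^{1/2},(nd)^{1/4}\}$. The memory is $O(pd+p^2)$ numbers.

**Proof technique.** Raising the confidence level by combining independent runs goes back to [23], and [16] does so with estimated distances. Spectral filtering comes from robust mean estimation [10]. In a known Euclidean norm, spectral reweighting of block means gives sub-Gaussian rates [9, 11, 15], and [20] obtains the leading constant one for means in very high dimension. We also use the barrier method of [4, 27] and a net argument of the kind used in [26].

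Three further ingredients are needed here.

- The probes have covariance exactly $A$, and their marginals are anti-concentrated with a universal constant, although those of $x_t$ need not be. This removes the kurtosis.
- The probes may themselves be atypical, so the filter acts on rows and columns together.
- A Gram–Schmidt decomposition splits the errors into mutually orthogonal parts, which give the leading term, and remainders whose size does not depend on the dimension.

**Optimality of bounds.** The next proposition follows from standard arguments [14, 25]. Let $\mathcal P_d(\sigma,R,B)$ be the set of regression problems that satisfy (A1–4) and $\|\theta_*\|\le B$, with $\theta_0=0$.

**Proposition 2.** *Let $\hat\theta$ be any estimator, possibly randomized, based on $n$ observations.*

*(i) For every $d\ge1$,*
$$\sup_{\mathcal P_d(\sigma,R,B)}\mathbb E[f(\hat\theta)-f(\theta_*)]\ge\frac{\sigma^2d}{2n}\Big(1+\frac{\pi^2\sigma^2d^2}{nR^2B^2}\Big)^{-1}.$$

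*(ii) If $1\le p\le n$ and $p\sigma^2\le nR^2B^2$, then*
$$\sup_{\mathcal P_1(\sigma,R,B)}\big(\mathbb E|f(\hat\theta)-f(\theta_*)|^p\big)^{1/p}\ge\frac{p\max\{\sigma^2,R^2B^2\}}{8en}.$$

Taking $RB=\sigma$, $d$ large and $n\gg d^2$ in (i) shows that the factor in front of $\sqrt{\operatorname{tr}\Sigma_\lambda}$ in (4) cannot be smaller than one. By (ii), the factor $p$ is necessary for both the noise term and the initial condition.

## 3 Conclusion

The assumptions that give the rate $O(1/n)$ in expectation also suffice for optimal deviations, in one pass and with $O(d)$ operations per observation. The price is a memory proportional to $p$ and the need to fix $n$ and $p$ in advance. Our constant $C$ is large, so for $p=1$ and moderate $d$ the bound (1) is numerically smaller. We make no claim about practical performance.

Natural next steps are (a) to reduce the constants and the powers of $Q$, (b) to adapt to an unknown $R$, and (c) to treat non-quadratic losses, for instance through the quadratic approximations of [3].

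---

## Appendix

**Notations.** We write $\|v\|_A^2=\langle v,Av\rangle$, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ for a random vector or scalar $X$. The letter $C$ denotes universal constants that may change from line to line. For $X\ge0$, integrating the tail gives

$$\mathbb P(X>as)\le s^{-2q}\ \text{ for all }s\ge1\quad\Longrightarrow\quad\|X\|_q\le2^{1/q}a. \tag{5}$$

## A Proof of Proposition 1

For a random vector $X$, let

$$N_{\rm tr}(X)=\|X\|_2,\qquad N_{\rm op}(X)=\sup_{\|a\|=1}\|\langle a,X\rangle\|_2=\|\mathbb E[X\otimes X]\|_{\rm op}^{1/2}.$$

Both satisfy the triangle inequality, and $N$ stands for either of them. If $G$ is a symmetric random operator independent of $X$, then

$$\mathbb E G^2\preccurlyeq c^2I\quad\Longrightarrow\quad N(GX)\le c\,N(X). \tag{6}$$

For $N_{\rm tr}$, condition on $X$. For $N_{\rm op}$, use $\mathbb E[G\,\mathbb E(X\otimes X)\,G]\preccurlyeq N_{\rm op}(X)^2\,\mathbb EG^2$.

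**Consequences of assumptions.** Let $D_t=x_t\otimes x_t-H$. By (A4), $H^2+\mathbb ED_t^2\preccurlyeq R^2H$. Hence $H\preccurlyeq R^2I$, and for any deterministic $P$ with $0\preccurlyeq P\preccurlyeq cI$,

$$\mathbb E[D_tPD_t]\preccurlyeq cR^2H. \tag{7}$$

### A.1 The inner recursion

In the next lemma only, $\lambda$ is an arbitrary number in $(0,R^2]$ and $A=H+\lambda I$.

**Lemma 1.** *Run (2) for $\ell$ steps with parameter $\lambda$, where $h$ is square-integrable and independent of $x_1,\dots,x_\ell$. Let $\bar w=\frac1\ell\sum_{t<\ell}w_t$ and $v=A^{-1/2}h$. If $\vartheta^2:=R^2/(\lambda\ell)\le1/6$, then*

$$N(A^{1/2}\bar w-v)\le7\vartheta\,N(v).$$

**Proof.** The recursion reads $w_t=w_{t-1}-\gamma((A+D_t)w_{t-1}-h)$. Summing it over $t$, as in [24], gives

$$v-A^{1/2}\bar w=\frac{A^{-1/2}w_\ell}{\gamma\ell}+\frac1\ell\sum_{t=1}^\ell A^{-1/2}D_tw_{t-1}=:T_1+T_2 .$$

The terms of $T_2$ are martingale differences. Note that $1/(\gamma\lambda\ell)=6\vartheta^2\le1$.

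*The case $N_{\rm tr}$.* We have $\mathbb E(A+D_t)^2\preccurlyeq(R^2+2\lambda)A\preccurlyeq A/(2\gamma)$ and $\|h\|^2\le\|v\|^2/(2\gamma)$. We also have $2\langle h,w\rangle\le\frac12\|w\|_A^2+2\|v\|^2$ for every $w$. Expanding the square,

$$\begin{aligned}\mathbb E\|w_t\|^2&\le\mathbb E\Big[\|w_{t-1}\|^2-2\gamma\|w_{t-1}\|_A^2+2\gamma\langle h,w_{t-1}\rangle+\gamma\|w_{t-1}\|_A^2+\gamma\|v\|^2\Big]\\
&\le\mathbb E\Big[\|w_{t-1}\|^2-\frac\gamma2\|w_{t-1}\|_A^2+3\gamma\|v\|^2\Big].\end{aligned}$$

Summing over $t$ yields

$$\mathbb E\|w_\ell\|^2\le3\gamma\ell\,\mathbb E\|v\|^2,\qquad \sum_{t<\ell}\mathbb E\|w_t\|_A^2\le6\ell\,\mathbb E\|v\|^2 .$$

Since $A^{-1}\preccurlyeq I/\lambda$, these bounds and (7) give $\mathbb E\|T_1\|^2\le18\vartheta^2\,\mathbb E\|v\|^2$ and $\mathbb E\|T_2\|^2\le6\vartheta^2\,\mathbb E\|v\|^2$. Finally, $\sqrt{18}+\sqrt6\le7$.

*The case $N_{\rm op}$.* Let $\nu=N_{\rm op}(v)^2$. We show by induction that $\mathbb E[w_t\otimes w_t]\preccurlyeq(2\nu/\lambda)I$. We have $0\preccurlyeq\gamma A\preccurlyeq I$ and

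$$w_t=\big(I-(I-\gamma A)^t\big)A^{-1/2}v-\gamma\sum_{j=1}^t(I-\gamma A)^{t-j}D_jw_{j-1}.$$

All cross moments between these terms vanish. By (7) and the induction hypothesis,

$$\mathbb E[w_t\otimes w_t]\preccurlyeq\frac\nu\lambda I+\frac{2\nu}\lambda\gamma^2R^2\sum_{i\ge0}(I-\gamma A)^{2i}H\preccurlyeq\frac\nu\lambda(1+2\gamma R^2)I\preccurlyeq\frac{2\nu}\lambda I .$$

It follows that $N_{\rm op}(T_1)^2\le2\nu/(\gamma\lambda\ell)^2\le12\vartheta^2\nu$. Using (7) again, $N_{\rm op}(T_2)^2\le2\vartheta^2\nu$. Finally, $\sqrt{12}+\sqrt2\le7$. ∎

### A.2 Recursion over the stages

For $0\le s\le S$, let $A_s=H+\lambda_sI$ and

$$E_s=N\big(A_s^{1/2}(c_s-\theta_*)\big),\qquad F_s=\frac{N(A^{-1/2}\xi_1)}{\sqrt{m_s}}+\sqrt{\lambda_s}\,B=\frac{N(A^{-1/2}\xi_1)+Q^2RB}{\sqrt{m_s}}.$$

Then $F_{s-1}=\sqrt Q\,F_s$. The definition of $S$ gives $\lambda_1\le R^2<\lambda_0$. In particular $E_0\le\sqrt{2\lambda_0}\,B\le2F_0$.

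Consider stage $s$. Let $\bar\xi$ and $\bar D$ be the averages of $\xi_t$ and $D_t$ over the observations that define $h$, and put

$$X=A_s^{1/2}(c_{s-1}-\theta_*),\qquad G=A_s^{-1/2}\bar DA_s^{-1/2},\qquad Y=A_s^{-1/2}\big(\bar\xi+\lambda_s(\theta_0-\theta_*)\big)-GX .$$

By the definition of $h$, the vector $v=A_s^{-1/2}h$ equals $Y-X$. Therefore

$$A_s^{1/2}(c_s-\theta_*)=Y+(A_s^{1/2}\bar w-v).$$

The operators $A_s$ commute and decrease with $s$, and $A_S=A$. So (6) gives $N(X)\le E_{s-1}$ and $N(A_s^{-1/2}\bar\xi)\le N(A^{-1/2}\xi_1)/\sqrt{m_s}$. By (7), $\mathbb EG^2\preccurlyeq\frac{R^2}{\lambda_sm_s}I=Q^{-4}I$. Hence

$$N(Y)\le F_s+Q^{-2}E_{s-1}.$$

Lemma 1 applies with $\vartheta\le Q^{-3/2}$ and gives

$$E_s\le N(Y)+7Q^{-3/2}\big(N(Y)+N(X)\big)\le(1+7Q^{-3/2})F_s+9Q^{-3/2}E_{s-1}.$$

If $E_{s-1}\le2F_{s-1}$, then $E_s\le(1+19/Q)F_s\le2F_s$, because $Q\ge50$. By induction, $E_S\le(1+19/Q)F_S$. The two choices of $N$ give the two inequalities of Proposition 1. ∎

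## B Proof of Theorem 1

We first establish a few probabilistic bounds, then analyze the filter deterministically, and finally combine the two with Hölder's inequality.

### B.1 Two trimming lemmas

For vectors $Y=(Y_1,\dots,Y_N)$ and an integer $j\le N$, define

$$\rho_j(Y)=\min_{|J|\ge N-j}\Big\|\sum_{t\in J}Y_t\otimes Y_t\Big\|_{\rm op}^{1/2}.$$

This is the smallest operator norm of the matrix with columns $Y_t$ after at most $j$ columns are deleted.

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be adapted to a filtration $(\mathcal F_t)$ and take values in a Euclidean space of dimension at most $N$. Assume $\mathbb E[Y_t\otimes Y_t\,|\,\mathcal F_{t-1}]\preccurlyeq I$. Then, for $2\le j\le N$ and $\eta\in(0,1)$,*

$$\mathbb P\big(\rho_j(Y)^2>4N/\eta\big)\le(eN\eta/j)^j,\qquad\text{and}\qquad\|\rho_j(Y)\|_j\le5N/\sqrt j .$$

**Proof.** We accept or reject the vectors one at a time, using the barrier potential of [4, 27]. Let $M_t$ be the sum of $Y_i\otimes Y_i$ over the accepted indices $i\le t$, and let $r_t=2(N+t)/\eta$. We maintain

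$$M_t\prec r_tI,\qquad \Phi_t:=\operatorname{tr}(r_tI-M_t)^{-1}\le\eta/2 .$$

Both hold for $t=0$. Suppose they hold at time $t-1$, and set $W=(r_tI-M_{t-1})^{-1}$. Comparing eigenvalues gives

$$\operatorname{tr}W+\frac2\eta\operatorname{tr}W^2\le\Phi_{t-1}.$$

Accept $Y_t$ if and only if

$$\langle Y_t,WY_t\rangle+\frac\eta2\,\frac{\langle Y_t,W^2Y_t\rangle}{\operatorname{tr}W^2}<1. \tag{8}$$

After a rejection, $M_t=M_{t-1}$ and $\Phi_t=\operatorname{tr}W\le\Phi_{t-1}$. After an acceptance, $\langle Y_t,WY_t\rangle<1$ ensures $M_t\prec r_tI$, and the Sherman–Morrison formula gives

$$\Phi_t=\operatorname{tr}W+\frac{\langle Y_t,W^2Y_t\rangle}{1-\langle Y_t,WY_t\rangle}\le\operatorname{tr}W+\frac2\eta\operatorname{tr}W^2\le\Phi_{t-1}.$$

Thus $M_N\preccurlyeq(4N/\eta)I$.

The left side of (8) has conditional expectation at most $\eta$. By Markov's inequality, each index is rejected with conditional probability at most $\eta$. The probability of at least $j$ rejections is therefore at most $\binom Nj\eta^j\le(eN\eta/j)^j$, which proves the first claim.

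For the second claim, take $\eta=j/(eNs^2)$ and apply (5) with $q=j$ and $a=2N\sqrt{e/j}$. Since $j\ge2$, we have $2^{1/j}\cdot2\sqrt e\le5$. ∎

**Lemma 3.** *Let $X_1,\dots,X_K$ be independent non-negative variables with means at most $T$. Let $U^2$ be the sum of the $K-k$ smallest of them. Then $\|U\|_{2k}\le\sqrt{KT}$.*

**Proof.** Any sum of the $X_j$ that omits at most $k$ indices is at least $U^2$. Summing successively over $j_k,j_{k-1},\dots,j_1$, we get

$$\sum_{j_1,\dots,j_k\ \text{distinct}}X_{j_1}\cdots X_{j_k}\ge U^{2k}.$$

By independence, the left side has expectation at most $(KT)^k$. ∎

### B.2 Properties of the probes

**Lemma 4.** *Each probe satisfies $\mathbb E[g_i\otimes g_i]=A$. Moreover, $\mathbb P(|\langle g_i,v\rangle|\le\eta)\le2\eta$ whenever $\|v\|_A=1$ and $\eta>0$.*

**Proof.** The first claim follows from the definition. Given the covariates, $\langle g_i,v\rangle$ is a centered Gaussian variable with variance

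$$\Xi=\frac1\ell\sum_t\langle x_t,v\rangle^2+\lambda\|v\|^2 .$$

We have $\mathbb E\,\Xi=1$ and $\Xi\ge\lambda\|v\|^2$. By (A4) and $R^2/\ell\le\lambda$,

$$\operatorname{Var}\Xi\le\frac1\ell\,\mathbb E\langle x_t,v\rangle^4\le\frac{R^2}\ell\|v\|^2\langle v,Hv\rangle\le\lambda\|v\|^2 .$$

The identity $1/\Xi=2-\Xi+(\Xi-1)^2/\Xi$ then gives $\mathbb E[1/\Xi]\le2$. Hence

$$\mathbb P(|\langle g_i,v\rangle|\le\eta)\le2\eta\,\mathbb E(2\pi\Xi)^{-1/2}\le2\eta/\sqrt\pi .\qquad ∎$$

Let $e_j=A^{1/2}(u_j-\theta_*)$ and let $V$ be the span of $e_1,\dots,e_K$. Let $\tilde g_i$ be the orthogonal projection of $A^{-1/2}g_i$ onto $V$. Then

$$\langle g_i,v\rangle=\langle\tilde g_i,A^{1/2}v\rangle\qquad\text{whenever }A^{1/2}v\in V. \tag{9}$$

Given the candidates, the $\tilde g_i$ are i.i.d. in $V$ with identity second moment. Their marginals along unit vectors of $V$ satisfy the bound of Lemma 4.

The next lemma shows that the probes still measure every direction of $V$ after filtering. Define $\mu\ge0$ by

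$$\mu^2=\inf\Big\{\sum_{i=1}^{4K}\alpha_i\langle\tilde g_i,v\rangle^2:\ v\in V,\ \|v\|=1,\ \alpha\in[0,1]^{4K},\ \sum_i(1-\alpha_i)\le\frac K2\Big\},$$

with $\mu=\infty$ if $V=\{0\}$.

**Lemma 5.** *We have $\|1/\mu\|_k\le C/\sqrt K$.*

**Proof.** Condition on the candidates and fix $\eta\in(0,1)$. Apply Lemma 2 with $N=4K$ and $j=K/2$. Outside an event of probability at most $(8e\eta)^{K/2}$, there is a set $\mathcal I$ that omits at most $K/2$ indices and satisfies

$$\sum_{i\in\mathcal I}\tilde g_i\otimes\tilde g_i\preccurlyeq(16K/\eta)I .$$

Take an $(\eta^{3/2}/8)$-net of the unit sphere of $V$ with at most $(24\eta^{-3/2})^K$ points. For a fixed net point $w$, the probability that $|\langle\tilde g_i,w\rangle|\le\eta$ for at least $2K$ indices is at most $2^{4K}(2\eta)^{2K}$. The probability that this happens for some net point is at most $(1536\sqrt\eta)^K$.

Outside these two events, fix an admissible $\alpha$ and a net point $w$. At least $3K/2$ indices $i\in\mathcal I$ have $|\langle\tilde g_i,w\rangle|>\eta$, and their total weight is at least $K$. For a unit vector $v\in V$ within distance $\eta^{3/2}/8$ of $w$, the triangle inequality gives

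$$\Big(\sum_{i\in\mathcal I}\alpha_i\langle\tilde g_i,v\rangle^2\Big)^{1/2}\ge\eta\sqrt K-\frac{\eta^{3/2}}8\sqrt{\frac{16K}\eta}=\frac{\eta\sqrt K}2 .$$

Thus $\mathbb P(\mu<\eta\sqrt K/2)\le(c\eta)^{K/2}$ with $c=1541^2$. Take $\eta=1/(cs)$ and apply (5), using $K/2\ge2k$. ∎

### B.3 Analysis of the filter

Let $\Gamma$ be the $4K\times K$ matrix with entries $\Gamma_{ij}=\langle g_i,u_j-\theta_*\rangle=\langle\tilde g_i,e_j\rangle$.

**Lemma 6.** *Suppose that a submatrix $\Gamma_{\mathcal I\mathcal J}$, with $|\mathcal I^c|+|\mathcal J^c|\le4L$, has operator norm at most $\tau$. Then $\|Z\|_{\rm op}\le3\tau$ when the filter stops.*

**Proof.** We have

$$\|Z\|_{\rm op}^2=\max_{\|a\|\le1}\ \min_{c\in\mathbb R}\ \sum_j\beta_j\Big(\sum_ia_i\sqrt{\alpha_i}\,\langle g_i,u_j\rangle-c\Big)^2 .$$

This expression is non-decreasing in each $\beta_j$. It is also non-decreasing in each $\alpha_i$, because the set of vectors $(a_i\sqrt{\alpha_i})_i$ grows with $\alpha$. So $\|Z\|_{\rm op}$ never increases during the loop.

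Suppose that its final value exceeds $3\tau$. Then $\|Z\|_{\rm op}>3\tau$ at every iteration, and the step lengths $\Delta$ sum to $20L$.

Consider one iteration. Write $\sqrt\beta=(\sqrt{\beta_j})_j$ and $\beta(\mathcal J)=\sum_{j\in\mathcal J}\beta_j$, and let subscripts denote restrictions of vectors. Since $Z\sqrt\beta=0$, the singular vector $b$ is orthogonal to $\sqrt\beta$.

Let $b'$ be the orthogonal projection of $b$ onto the space of vectors supported on $\mathcal J$ and orthogonal to $\sqrt\beta$. Since $\langle b_{\mathcal J},\sqrt\beta_{\mathcal J}\rangle=-\langle b_{\mathcal J^c},\sqrt\beta_{\mathcal J^c}\rangle$,

$$\|b-b'\|^2=\|b_{\mathcal J^c}\|^2+\frac{\langle b_{\mathcal J^c},\sqrt\beta_{\mathcal J^c}\rangle^2}{\beta(\mathcal J)}\le\Big(1+\frac{\beta(\mathcal J^c)}{\beta(\mathcal J)}\Big)\|b_{\mathcal J^c}\|^2\le\frac43\|b_{\mathcal J^c}\|^2 .$$

The last step uses $\beta(\mathcal J^c)\le4L$ and $\beta(\mathcal J)\ge K-24L\ge26L$.

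On vectors orthogonal to $\sqrt\beta$ the centering point has no effect, so $Z$ acts on them as the matrix $(\sqrt{\alpha_i\beta_j}\,\Gamma_{ij})$. Since $b'$ is supported on $\mathcal J$ and $\|b'\|\le1$, we get $\|(Zb')_{\mathcal I}\|\le\tau$. From $Zb=\|Z\|_{\rm op}\,a$ it follows that

$$\|a_{\mathcal I}\|\le\frac\tau{\|Z\|_{\rm op}}+\|b-b'\|\le\frac13+\frac2{\sqrt3}\|b_{\mathcal J^c}\| .$$

Squaring gives $1-\|a_{\mathcal I^c}\|^2\le\frac29+\frac83\|b_{\mathcal J^c}\|^2$, and therefore

$$\|a_{\mathcal I^c}\|^2+\|b_{\mathcal J^c}\|^2\ge\frac7{24}>\frac14 .$$

Each iteration thus removes at least $\Delta/4$ from the weights indexed by $\mathcal I^c$ and $\mathcal J^c$. Over the whole loop these weights lose at least $5L$. They start with total at most $4L$ and stay non-negative, which is a contradiction. ∎

### B.4 Putting things together

Let $T=\operatorname{tr}M$ and $\nu=\|M\|_{\rm op}$, with $M$ as in Proposition 1. Write $e_j=e_j^\parallel+e_j^\perp$, where $e_j^\parallel$ is the orthogonal projection of $e_j$ onto the span of $e_1,\dots,e_{j-1}$. The vectors $e_j^\perp$ are mutually orthogonal, and $\|e_j^\perp\|\le\|e_j\|$. Let $U^2$ be the sum of the $K-k$ smallest values of $\|e_j\|^2$.

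**Moment bounds.** Express $e_j^\parallel$ in the Gram–Schmidt basis built from $e_1,e_2,\dots$, and pad with zeros to obtain a vector of $\mathbb R^K$. This does not change $\rho_k(e^\parallel)$ or $\rho_L(e^\parallel)$.

The non-zero coordinates are inner products of $e_j$ with orthonormal vectors determined by $e_1,\dots,e_{j-1}$. Given the past, their second moment is therefore at most $\nu I$, so Lemma 2 applies after rescaling. It also applies to the $\tilde g_i$, conditionally on the candidates. Together with Lemma 3 and $k\le L$, this gives

$$\|U\|_k\le\sqrt{KT},\qquad\|\rho_k(e^\parallel)\|_k\le5K\sqrt{\frac\nu k},\qquad\|\rho_L(e^\parallel)\|_k\le5K\sqrt{\frac\nu L},\qquad\|\rho_L(\tilde g)\|_k\le\frac{20K}{\sqrt L}. \tag{10}$$

**Coarse trimming.** Let $\mathcal I$ attain $\rho_L(\tilde g)$. Obtain $\mathcal J$ from a set attaining $\rho_L(e^\parallel)$ by removing the indices of the $k+L$ largest values among $\|e_1\|,\dots,\|e_K\|$. Then $|\mathcal I^c|+|\mathcal J^c|\le3L+k\le4L$, and $\|e_j\|\le U/\sqrt L$ for $j\in\mathcal J$.

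Since the $e_j^\perp$ are orthogonal, the matrix with columns $(e_j)_{j\in\mathcal J}$ has operator norm at most $U/\sqrt L+\rho_L(e^\parallel)$. By Lemma 6, the final matrix $Z$ satisfies

$$\|Z\|_{\rm op}\le3\,\rho_L(\tilde g)\Big(\frac U{\sqrt L}+\rho_L(e^\parallel)\Big). \tag{11}$$

**Fine trimming.** Obtain $J$ from a set attaining $\rho_k(e^\parallel)$ by removing the indices of the $k$ largest values among $\|e_1\|,\dots,\|e_K\|$. Then $|J^c|\le2k$, and the final weights satisfy

$$\beta(J)\ge K-20L-2k\ge K(1-21/Q).$$

Since $\sum_j\beta_j(u_j-\hat\theta)=0$,

$$\beta(J)(\hat\theta-\theta_*)=\sum_{j\in J}\beta_j(u_j-\theta_*)+v,\qquad v=\sum_{j\notin J}\beta_j(u_j-\hat\theta).$$

For the first term, $0\le\beta_j\le1$ gives

$$\Big\|\sum_{j\in J}\beta_je_j\Big\|\le\Big\|\sum_{j\in J}\beta_je_j^\perp\Big\|+\Big\|\sum_{j\in J}\beta_je_j^\parallel\Big\|\le U+\sqrt K\,\rho_k(e^\parallel).$$

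For the second term, we have $A^{1/2}v\in V$ and $\sum_i(1-\alpha_i)\le20L\le K/2$. The vector $(\sqrt{\alpha_i}\langle g_i,v\rangle)_i$ is the image under $Z$ of $(\sqrt{\beta_j}\,1_{j\notin J})_j$, whose norm is at most $\sqrt{2k}$. By (9) and the definition of $\mu$,

$$\|v\|_A\le\sqrt{2k}\,\|Z\|_{\rm op}/\mu .$$

Combining these bounds with (11), we obtain almost surely

$$K\Big(1-\frac{21}Q\Big)\|\hat\theta-\theta_*\|_A\le U+\sqrt K\,\rho_k(e^\parallel)+3\sqrt{2k}\cdot\frac1\mu\cdot\rho_L(\tilde g)\cdot\Big(\frac U{\sqrt L}+\rho_L(e^\parallel)\Big). \tag{12}$$

### B.5 Final bound

We take $L^{2p}$ norms in (12). The last term is a product of three random factors. Since $6p\le k$, Hölder's inequality, (10) and Lemma 5 bound its norm by

$$C\sqrt k\cdot\frac1{\sqrt K}\cdot\frac K{\sqrt L}\cdot\frac K{\sqrt L}\Big(\sqrt{\frac TK}+\sqrt\nu\Big)=\frac{CK}Q\Big(\sqrt{\frac TK}+\sqrt\nu\Big),$$

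because $\sqrt{kK}/L=1/Q$. By (10), the first two terms contribute at most $K\sqrt{T/K}+5KQ^2\sqrt\nu$. Hence

$$\big\|A^{1/2}(\hat\theta-\theta_*)\big\|_{2p}\le\Big(1+\frac CQ\Big)\sqrt{\frac TK}+CQ^2\sqrt\nu .$$

We now insert Proposition 1, with $mK=n/(1+9/Q)$ and $1/m\le15\,Q^4p/n$. This gives

$$\big\|A^{1/2}(\hat\theta-\theta_*)\big\|_{2p}\le\frac1{\sqrt n}\Big[\Big(1+\frac CQ\Big)\sqrt{\operatorname{tr}\Sigma_\lambda}+CQ^4\sqrt p\,\Big(\|\Sigma_\lambda\|_{\rm op}^{1/2}+Q^2RB\Big)\Big].$$

Since $0\le f(\hat\theta)-f(\theta_*)\le\frac12\|\hat\theta-\theta_*\|_A^2$, this proves (4) when $m\ge Q^4$.

If $m<Q^4$, then $n\le15\,Q^8p$ and $\hat\theta=\theta_0$. In that case

$$f(\theta_0)-f(\theta_*)\le\frac{R^2B^2}2\le\frac{15\,Q^8pR^2B^2}{2n},$$

so (4) holds as well. The statement for $Q=50$ follows from (3). ∎

### B.6 Proof of Corollary 1

By Markov's inequality, the excess risk exceeds $e^{1/Q}$ times the right side of (4) with probability at most $e^{-p/Q}\le\delta$. We expand the square in (4) using $(a+b)^2\le(1+1/Q)a^2+(1+Q)b^2$ and apply (3). With probability at least $1-\delta$,

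$$f(\hat\theta)-f(\theta_*)\le\Big(1+\frac CQ\Big)\frac{\operatorname{tr}(\Sigma H^{-1})}{2n}+\frac{CQ^{13}p\,(\sigma^2+R^2B^2)}n .$$

It remains to substitute $p=Q\log(e/\delta)$ and to choose $C_1$ large enough. ∎

## C Proof of Proposition 2

**Part (i).** Let $x$ be uniform on $\{\pm R/\sqrt d\}^d$, and let $y=\langle\theta_*,x\rangle+\sigma\zeta$ with $\zeta$ an independent standard Gaussian variable. Then $H=(R^2/d)I$ and $\Sigma=\sigma^2H$, and (A1–4) hold.

Draw the coordinates of $\theta_*$ independently, with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, where $a=B/\sqrt d$. The van Trees inequality [14] states that the Bayes mean squared error of a scalar parameter is at least the inverse of the sum of the Fisher informations of the data and of the prior. We apply it to each coordinate, conditionally on the others. The two informations are $nR^2/(d\sigma^2)$ and $\pi^2d/B^2$. Since the excess risk equals $\frac{R^2}{2d}\|\hat\theta-\theta_*\|^2$, the Bayes risk is at least

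$$\frac{R^2}2\Big(\frac{nR^2}{d\sigma^2}+\frac{\pi^2d}{B^2}\Big)^{-1},$$

which is the stated bound.

**Part (ii).** Let $b$ be a Bernoulli variable with mean $q=p/(2n)\le1/2$. Consider two pairs of one-dimensional problems:

- $x=Rb$ and $y=\pm RBb$, for which $\theta_*=\pm B$ and $H=qR^2$;
- $x=R$ and $y=\pm\sigma b/\sqrt q$, for which $\theta_*=\pm\sigma\sqrt q/R$ and $H=R^2$.

All four problems belong to $\mathcal P_1(\sigma,R,B)$. With probability $(1-q)^n\ge e^{-p}$, all $n$ copies of $b$ vanish, and the data then do not depend on the sign. So for one of the two signs in each pair, $\hat\theta\,\theta_*\le0$ with probability at least $e^{-p}/2$.

On that event the excess risk is at least $qR^2B^2/2$ for the first pair, and at least $q\sigma^2/2$ for the second. Since $(e^{-p}/2)^{1/p}\ge1/(2e)$, the claim follows. ∎
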